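# CALIBRATION OF RING-SHAPED MICROPHONE ARRAYS FROM NOISY LOCAL DISTANCES: THREE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ microphones placed in known order and roughly evenly along a smooth, strictly convex rim. Each measures its distance to the next $K=o(N)$ microphones, with independent Gaussian noise of fixed relative size. A calibration method must report an error bound that is valid whatever the true shape. For a closed ring, this bound can tend to zero if and only if $K\gg N^{3/5}$, in every ambient dimension. If the measurements across one point of the ring are lost, the threshold rises to order $N^{2/3}(\log N)^{1/6}$ for arrays known to be planar, and to $N^{7/9}$ for arrays in space. The lower bounds are explicit deformations of the uniform circular array. The upper bounds are attained by one convex program and a few tests. Above each threshold we also find the optimal error up to constants, for $K\le N^{7/9}$ in the first two cases and $K\le N^{11/13}$ in the third.

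**Index Terms** – Microphone array calibration, circular arrays, Euclidean distance matrix completion, lower bounds

## 1. INTRODUCTION

Spatial audio processing requires the positions of the microphones. Short distances can be estimated from the coherence of diffuse noise [3], and the long ones must then be inferred.

Taghizadeh et al. [1, 2] combined rank-four matrix completion with projection onto the Euclidean distance matrices (EDMs). Their error bound is stated for microphones scattered over a table, and it requires the fourth singular value of the squared distance matrix to be large. That singular value vanishes for microphones on a circle. The theory therefore does not cover devices around the edge of a round table, or the eight-element ring at the core of the experiments in [1].

Javanmard and Montanari [4] analyzed local distances with worst-case noise for points filling a cube. Zhang et al. [5] and Vishwanath and Arias-Castro [6] proved minimax bounds for uniformly sampled and for complete distances. Parhizkar et al. [7] treated a thin ring in the opposite situation, where the short distances are missing. Arias-Castro and Vishwanath [8] proved stability of sequential lateration for small perturbations, with constants depending on the configuration. Reflection ambiguities were studied by Moore et al. [9]. For exact data, Connelly [10] showed that a convex polygon is determined in every dimension by its sides and shortest diagonals.

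In this paper, we determine how many neighbors a ring needs when the distances are noisy. Two features of the answer stand out. A closed ring can be calibrated even when the noise exceeds the effect of curvature in every single neighborhood. Cutting the ring removes a vanishing fraction of the measurements, yet it changes the exponent. The argument for closed rings is a statistical version of the Cauchy–Schur arm lemma and Fenchel's theorem on total curvature (see [11]). The lower bounds use the standard two-point and mixture methods [13].

Section 2 sets out the model and Section 3 the method. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. DISTANCE MEASUREMENTS

This section specifies the data and the arrays.

### 2.1. Measurement Model

Let $X$ have rows $x_1,\dots,x_N\in\mathbb R^\kappa$, where $\kappa\ge2$. Put $d_{ij}=|x_i-x_j|$ and $M=[d_{ij}^2]$. We consider two sets $E$ of measured pairs.

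- **Closed ring:** $i$ and $j$ differ by at most $K$ modulo $N$.
- **Cut ring:** $|i-j|\le K$, without wrapping around.

The cut removes $K(K+1)/2$ of the $NK$ pairs. As in [1], the noise is proportional to the distance:
$$\tilde d_{ij}=d_{ij}(1+\varsigma g_{ij}),\qquad \{i,j\}\in E. \tag{1}$$
The $g_{ij}$ are independent standard Gaussians, and $\varsigma\in(0,1]$ is known. We write
$$r=\frac KN,\qquad \delta=\frac{\varsigma}{Nr^{5/2}}=\frac{\varsigma N^{3/2}}{K^{5/2}},\qquad \beta=r^2+\frac{\log N}{K}.$$

Fix $\Lambda\ge1000$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\Lambda$. Throughout, $N\ge N_0$, $K\ge\log^2N$ and $r\le r_0$, for suitable constants $N_0$ and $r_0$.

An array is *admissible* if $d_{ij}\le2\Lambda r$ on $E$. This is only a range limit, and it imposes no smoothness or convexity. Admissible arrays have bounded diameter.

### 2.2. Regular Arrays

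An array is *regular* if $x_i=\gamma(t_i)$, where $\gamma$ is a planar $C^3$ curve on $[0,1]$ and the following hold.

- The speed and curvature of $\gamma$ are at least $1/\Lambda$, and its first three derivatives are bounded by $\Lambda$.
- For $0<j-i\le K$,
$$|t_j-t_i-(j-i)/N|\le\Lambda\sqrt{K\log N}/N. \tag{2}$$
- For a closed ring, $\gamma$ is a simple closed $1$-periodic curve and $t_{i+N}=t_i+1$.

Equally spaced parameters satisfy (2). By Bernstein's inequality, so do sorted independent uniform parameters, with probability tending to one. Regular arrays are admissible. The *uniform circular array* $X^\circ$, with $x_j=e^{2\pi\mathrm ij/N}$, is regular for both choices of $E$.

## 3. GEOMETRY ESTIMATION

This section describes a method that returns a geometry $\hat X$ and an error bound $\hat R$. It uses neither $\gamma$ nor the $t_i$.

### 3.1. Centroid Polygon

Divide the microphones into $n=\lceil 9/(2r)\rceil$ consecutive blocks whose sizes differ by at most one. All pairs within four consecutive blocks are measured. Let $m_a$ be the centroid of block $a$, and define
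$$e_a=n(m_{a+1}-m_a),\quad \ell_a=|e_a|,\quad u_a=e_a/\ell_a,\quad \mu_a=u_{a-1}\cdot u_a=\cos\varphi_a,$$
with turning angles $\varphi_a\in[0,\pi]$. For a closed ring the indices are cyclic. For a cut ring they range over the values for which the expressions exist.

Changes of the plane or the sense of turning are measured by
$$H_a=1-\frac{\mu_a\mu_{a+1}-u_{a-1}\cdot u_{a+1}}{\sin\varphi_a\sin\varphi_{a+1}}. \tag{3}$$
The quantities $\ell_a,\mu_a,H_a$ are functions of the Gram matrix $G_a$ of $e_{a-1},e_a,e_{a+1}$, with nonexistent edges omitted.

For microphone $i$ in block $a$, put $a'=a$, except that $a'=n-1$ in the last block of a cut ring. Define
$$P_i=n(x_i-m_a)\cdot e_{a'},\quad Q_i=n^2|x_i-m_a|^2,\quad \lambda_i=\frac{P_i}{\ell_{a'}},\quad W=\frac1N\sum_i(Q_i-\lambda_i^2).$$
Thus $W/n^2$ is the mean squared distance of the microphones from the lines through their edges.

If $p,q\in\mathbb R^N$ have zero sum, then $(X^Tp)\cdot(X^Tq)=-\frac12p^TMq$. Hence $G_a,P_i,Q_i$ are linear in the measured entries of $M$. Substituting $\tilde M_{ij}=\tilde d_{ij}^2/(1+\varsigma^2)$ gives unbiased estimates $\hat G_a,\hat P_i,\hat Q_i$. The formulas above then give $\hat\ell_a,\hat\mu_a,\hat H_a,\hat\lambda_i,\hat W$.

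### 3.2. Turning Angles

Near the first threshold, the noise in $\hat\mu_a$ has order $r^{3/2}$, while $1-\mu_a\asymp r^2$. We therefore replace the arccosine by a tangent line.

**Lemma 1.** *Let $f(\varphi,w)=w-\varphi+(\cos w-\cos\varphi)/\sin w$. Then $f\ge0$ for $0<w\le1/2$ and $0\le\varphi\le\pi$. If $\varphi,w\asymp1/n$, then*
$$f\asymp n(\varphi-w)^2\asymp n^3(\cos\varphi-\cos w)^2.$$

*Proof.* We have $f=\int_w^\varphi(\sin x/\sin w-1)\,dx$, which gives the second claim. The only local minima in $\varphi$ are $f(w,w)=0$ and $f(\pi,w)=w-\pi+\cot(w/2)>0$. ∎

For a large constant $C_1$, let
$$\mathcal V=\{v:\ n/C_1\le v_a\le C_1n,\ \ |v_{a+1}-v_a|\le C_1\}.$$
With $w_a=\arcsin(1/v_a)$, choose $v\in\mathcal V$ to minimize $\sum_a\hat\varphi_a$, where
$$\hat\varphi_a=w_a+v_a(\cos w_a-\hat\mu_a). \tag{4}$$
The program is convex, because the derivative of (4) in $v_a$ is the increasing function $\cos w_a-\hat\mu_a$.

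Let $\hat u_a$ be the planar unit vector with angle $\sum_{k=2}^a\hat\varphi_k$. For $i$ in block $a$, the output is
$$\hat x_i=\frac1n\Big(\sum_{k<a}\hat\ell_k\hat u_k+\hat\lambda_i\hat u_{a'}\Big). \tag{5}$$

### 3.3. Error Certificate

Cut rings need one more statistic. Write the differential of $\mu_a$ as $\sum_{i<j}A_{a,ij}(G_a)\,dM_{ij}$. Put $\nu=\mathrm{Var}[(1+\varsigma g)^2]/\mathbb E(1+\varsigma g)^4$, so that $\nu\tilde M_{ij}^2$ is unbiased for $\mathrm{Var}\,\tilde M_{ij}$. Define
$$\hat V_a=\nu\sum_{i<j}A_{a,ij}(\hat G_a)^2\tilde M_{ij}^2,\qquad S=n^3\sum_a\big[(\hat\mu_a-\cos w_a)^2-\hat V_a\big].$$
The reported bound is
$$\hat R=C_0(\delta+r^2+|\hat W|+D), \tag{6}$$
with $D$ as follows.

| Case | $D$ | Noise condition |
|---|---|---|
| Closed | $\lvert\sum_a\hat\varphi_a-2\pi\rvert$ | $\delta\le c_0$ |
| Cut, $\kappa=2$ | $\lvert S\rvert$ | $\delta\sqrt{\log(1/r)/r}\le c_0$ |
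| Cut, $\kappa\ge3$ | $\lvert S\rvert+n\lvert\sum_a\hat H_a\rvert+\delta/r^2$ | $\delta/r^2\le c_0$ |

The method returns the *default* $\hat X=0$, $\hat R=C_0$ if the noise condition fails, or if one of these tests, taken in order, fails for some $a$:

1. $\hat\ell_a^2\ge1/(2\Lambda^2)$;
2. for a cut ring, $1/C_1\le n^2(1-\hat\mu_a)\le C_1$;
3. for a cut ring with $\kappa=2$, $\hat H_a<1$.

We choose $C_1$ large, then $c_0$ small, then $C_0$ large.

## 4. THEORETICAL ANALYSIS

This section defines the optimal error and states its bounds.

### 4.1. Evaluation Measure

We use the error measure of [1]. With $L=I-\mathbf 1\mathbf 1^T/N$,
$$\mathrm{dist}(X,Y)=\frac1N\|LXX^TL-LYY^TL\|_F=\frac1{2N}\|L(M_X-M_Y)L\|_F.$$
The last expression also applies to matrices that are not EDMs.

A method is *certified* if, for every admissible array $X$ in $\mathbb R^\kappa$, it satisfies $\mathrm{dist}(X,\hat X)\le\hat R$ with probability at least $0.9$. This is the notion of an honest confidence region [12].

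Let $\rho$ be the infimum of the numbers $t$ for which some certified method has $\hat R\le t$ with probability at least $0.9$ on every regular array. Thus the method must be accurate on regular arrays, but it may not take regularity on trust.

### 4.2. Theoretical Guarantees

The following statements hold under the assumptions of Section 2.

**Theorem 1.** *For a closed ring and every $\kappa\ge2$,*
$$c\min(1,\delta)\le\rho\le C\min(1,\delta+\beta).$$
*Moreover, every estimator, certified or not, has error at least $c\min(1,\delta)$ with probability at least $1/4$ on some regular array.*

**Theorem 2.** *Consider a cut ring with $\kappa=2$.*

- *If $\delta\sqrt{\log(1/r)/r}\ge C$, then $\rho\ge c$.*
- *If $\delta\sqrt{\log(1/r)/r}\le c$, then $c\delta\le\rho\le C(\delta+\beta)$.*

**Theorem 3.** *For a cut ring and every $\kappa\ge3$,*
$$c\min(1,\delta/r^2)\le\rho\le C\min(1,\delta/r^2+\beta).$$

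For fixed $\varsigma$ and $K=o(N)$, with constants now depending on $\varsigma$, these theorems give the following thresholds for $\rho\to0$.

| Case | Threshold for $K$ | Order of $\rho$ above it | Order proved for |
|---|---|---|---|
| Closed | $N^{3/5}$ | $N^{3/2}K^{-5/2}$ | $K\le N^{7/9}$ |
| Cut, plane | $N^{2/3}(\log N)^{1/6}$ | $N^{3/2}K^{-5/2}$ | $K\le N^{7/9}$ |
| Cut, space | $N^{7/9}$ | $N^{7/2}K^{-9/2}$ | $K\le N^{11/13}$ |

The second transition is abrupt. Multiplying $K$ by a constant takes the error from order one to order $N^{-1/6}(\log N)^{-5/12}$.

The next statement shows how much the final, planar Euclidean constraint in the algorithm of [1] can be worth.

**Proposition 1.** *For a cut ring, there is a symmetric, nonnegative matrix with zero diagonal and rank at most four that has two properties. Its distance from $M_{X^\circ}$ is at least $c\min(1,\delta/r^2)$. Used as $M$ in (1), it gives data within total variation $1/2$ of the data of $X^\circ$.*

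Thus, at fixed noise, a guarantee for cut rings that rests only on rank, symmetry, sign and zero diagonal needs $K\gg N^{7/9}$. The planar Euclidean constraint lowers the exponent to $2/3$.

## 5. PROOFS

We first prove the lower bounds. We then show that the method is certified, and finally that its certificate is small on regular arrays.

### 5.1. Lower Bounds

Let $\mathbb P_X$ denote the law of the data.

**Lemma 2.** *Let $Y_1,\dots,Y_J$ be admissible with $\mathrm{dist}(X^\circ,Y_j)\ge d$, and suppose that $\chi^2(J^{-1}\sum_j\mathbb P_{Y_j}\,\|\,\mathbb P_{X^\circ})\le1$. Then $\rho\ge d/2$. Moreover, every estimator has error at least $d/2$ with probability at least $1/4$ on $X^\circ$ or on some $Y_j$.*

*Proof.* The total variation distance is at most $1/2$. Suppose a certified method attains the level $t$ on regular arrays. The event $\{\mathrm{dist}(X^\circ,\hat X)\le\hat R\le t\}$ has probability at least $0.8$ under $X^\circ$, hence at least $0.3$ under some $Y_j$. It therefore meets the event $\{\mathrm{dist}(Y_j,\hat X)\le\hat R\}$, so $d\le2t$. For the last claim, apply the total variation bound to the event $\{\mathrm{dist}(X^\circ,\hat X)<d/2\}$. ∎

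If one distance is multiplied by a factor $z$ close to one, a Gaussian integral gives
$$1+\chi^2=\frac{1}{\sqrt{1-(1-z^2)^2}}\exp\frac{(z-1)^2}{\varsigma^2(2-z^2)}\le e^{C(z-1)^2/\varsigma^2}. \tag{7}$$
These factors multiply over the measured pairs.

All our alternative arrays place microphone $j$ at arc length $s_j=2\pi j/N$ on a unit-speed curve, so they are admissible. For a planar curve with tangent angle $\theta$, the squared chord over an interval of length $h$ is $\iint\cos(\theta(s)-\theta(s'))\,ds\,ds'$. If $|\theta'|\le2$ and $|\theta'-1|\le2\omega$, this differs from the squared chord of the unit circle by at most $4\omega h^4$. Each measured distance then changes by a factor
$$z=1+O(\omega r^2). \tag{8}$$

**Ovals.** Take $\theta(s)=s+\omega\sin2s$ with $0<\omega\le1/4$. The curve closes because $\theta(s+\pi)=\theta(s)+\pi$, and the resulting array $Y$ is regular. By (7) and (8),
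$$\log(1+\chi^2)\le CNK\omega^2r^4/\varsigma^2=C\omega^2/\delta^2.$$
Up to a rigid motion, the curve is $e^{\mathrm is}+\frac\omega2e^{-\mathrm is}+\frac\omega6e^{3\mathrm is}+O(\omega^2)$. The vector $p_j=\cos s_j$ has zero sum and $|p|^2=N/2$, and
$$|Y^Tp|^2=\tfrac14N^2\big(1+\omega+O(\omega^2)\big).$$
Hence $\mathrm{dist}(X^\circ,Y)\ge\omega/2-O(\omega^2)$. Taking $\omega=c\min(1,\delta)$ in Lemma 2 proves the lower bounds of Theorem 1. It also proves $\rho\ge c\delta$ in Theorem 2, since the cut only removes data.

**Reflections.** For a cut ring and $s_*\in[\pi/2,3\pi/2]$, reflect the part of the circle beyond $s_*$ in the tangent line at $s_*$. Then $\theta'=1$ before $s_*$ and $\theta'=-1$ after it.

The new curve is not congruent to the circle. The $L^2$ distance between their centered Gram kernels is therefore positive, and it is continuous in $s_*$. Riemann sums converge uniformly, so the new array is at distance at least $c$ from $X^\circ$.

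Only the measured pairs straddling $s_*$ change. There are at most $K^2$ of them, and (8) holds with $\omega=1$. Choose $J\asymp1/r$ reflection points more than $2\pi r$ apart. Their likelihood ratios depend on disjoint sets of measurements, so under $X^\circ$ they are independent with mean one. The mixture satisfies
$$\chi^2\le J^{-1}e^{CK^2r^4/\varsigma^2}=J^{-1}e^{Cr/\delta^2}.$$
If $\delta^2\log(1/r)/r\ge2C$, this is $O(\sqrt r)$, which is at most one. Lemma 2 gives the first claim of Theorem 2.

**Helices.** For a cut ring in space, take the helix of curvature one and torsion $\sqrt\omega$. Its squared chord over arc length $h$ is
$$B_\omega(h)=\frac{2(1-\cos(h\sqrt{1+\omega}))}{(1+\omega)^2}+\frac{\omega h^2}{1+\omega}.$$
The Taylor series begins with $h^2-h^4/12$ for every $\omega$, so $B_\omega-B_0=O(\omega h^6)$. Hence $z=1+O(\omega r^4)$ and $\log(1+\chi^2)\le C\omega^2r^4/\delta^2$.

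Uniformly for $|h|\le2\pi$,
$$B_\omega=B_0+\omega\dot B+O(\omega^2),\qquad \dot B(h)=h^2+h\sin h-4(1-\cos h). \tag{9}$$
Double centering annihilates only kernels of the form $k_1(s)+k_2(s')$. The kernel $\dot B(s-s')$ is not of this form, because $\dot B''\not\equiv0$. So the distance from $X^\circ$ is at least $c\omega$ for small $\omega$. Taking $\omega=c\min(1,\delta/r^2)$ proves the lower bound of Theorem 3.

**Proof of Proposition 1.** Use the matrix with entries
$$\frac{2}{1+2\omega}\Big(\cosh(h\sqrt\omega)-\cos(h\sqrt{1+\omega})\Big),\qquad h=s_i-s_j.$$
It is symmetric and nonnegative with zero diagonal. The addition formulas show that its rank is at most four. Its series also begins with $h^2-h^4/12$, and it has the same expansion (9). The estimates for the helix apply unchanged. ∎

### 5.2. Noise Estimates

The default output is always valid, since admissible arrays have bounded diameter. This gives $\rho\le C$. We may therefore assume the noise condition of Section 3.3.

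Fix an admissible array. Put $\varepsilon=\varsigma/K$, so that $\varepsilon n^{3/2}\asymp\delta$, and let $Z_a=\hat G_a-G_a$. Below we use at most ten events, each of probability at least $0.99$, and we work on their intersection.

Each entry of $Z_a$ is a sum of $O(K^2)$ independent centered terms of subexponential norm $O(\varsigma/K^2)$. Bernstein's inequality gives $\mathbb E\|Z_a\|^4\le C\varepsilon^4$ and, with probability at least $0.99$,
$$\max_a\|Z_a\|\le C\varepsilon\sqrt{\log n}. \tag{10}$$
The right side is $O(\delta)$. For a cut ring it is also $O(c_0/n^2)$.

Suppose that some $\ell_a<1/(2\Lambda)$, or that the ring is cut and some $n^2(1-\mu_a)\notin[1/(2C_1),2C_1]$. Then (10) forces the default output. So we may assume
$$\ell_a\asymp1,\qquad\text{and, for a cut ring,}\quad\varphi_a\asymp1/n. \tag{11}$$

**Lemma 3.** *Let $\Phi_a$ be deterministic functions whose first and second derivatives are bounded by $L_1$ and $L_2$ on the ball of radius (10) about $G_a$. Outside an event of probability $0.01$, (10) implies that, for all intervals $I$,*
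$$\Big|\sum_{a\in I}\big(\Phi_a(\hat G_a)-\Phi_a(G_a)\big)\Big|\le C(L_1\varepsilon\sqrt n+L_2\varepsilon^2n).$$

*Proof.* Each $Z_a$ involves only four consecutive blocks. The linear Taylor terms therefore split into boundedly many families of independent centered variables. Apply Kolmogorov's maximal inequality to each family. The remainders total at most $L_2\sum_a\|Z_a\|^2$, to which Markov's inequality applies. ∎

Put $\zeta_a=\hat\mu_a-\mu_a$. By Lemma 3, all interval sums of $\zeta$ are $O(\varepsilon\sqrt n)$. Summation by parts then gives
$$\Big|\sum_{a\in I}y_a\zeta_a\Big|\le C\delta\quad\text{whenever } y_a=O(n),\ \ y_{a+1}-y_a=O(1). \tag{12}$$
This holds simultaneously for all such $y$, so $y$ may depend on the data.

By (4), $\hat\varphi_a-\varphi_a=f(\varphi_a,w_a)-v_a\zeta_a$. Thus, for every $v\in\mathcal V$ and every interval, cyclic or not,
$$\sum_{a\in I}(\hat\varphi_a-\varphi_a)=\sum_{a\in I}f(\varphi_a,w_a)+O(\delta). \tag{13}$$
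We write $F=\sum_af(\varphi_a,w_a)$ for the minimizing $v$.

### 5.3. From Directions to Positions

**Lemma 4.** *Let $\Delta=n^{-2}\sum_{a,b}|u_a\cdot u_b-\hat u_a\cdot\hat u_b|$. Outside an event of probability $0.01$, (10) implies $|\hat W-W|\le C\varepsilon$ and, for the output (5),*
$$\mathrm{dist}(X,\hat X)\le C(\Delta+\delta+r^2+|\hat W|).$$

*Proof.* The variance of $\hat P_i$ is $O(\varsigma^2/K)=O(\varepsilon)$. The block averages of $\hat Q_i-Q_i$ and of $P_i(\hat P_i-P_i)$ are linear forms in $\tilde M-M$, with $O(K^2)$ coefficients of size $O(n^2/K^2)$. Their standard deviations are therefore $O(\varepsilon)$.

Write $\hat P_i^2-P_i^2=2P_i(\hat P_i-P_i)+(\hat P_i-P_i)^2$. The denominator $\hat\ell_{a'}^2$ is constant on a block, is bounded below on the event (10), and has mean absolute error $O(\varepsilon)$. Markov's inequality now gives
$$|\hat W-W|+\frac1N\sum_i(\hat\lambda_i-\lambda_i)^2\le C\varepsilon.$$

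On arrays of bounded root-mean-square (RMS) radius, dist is at most a constant times the RMS displacement. Take $m_1=0$, and pass from $X$ to $\hat X$ in three steps.

1. Replace $x_i$ by $(\sum_{k<a}\ell_ku_k+\lambda_iu_{a'})/n$. The RMS displacement is $\sqrt W/n$.
2. Replace each $u_k$ by $\hat u_k$. All coefficients are $O(1/n)$, so each Gram entry changes by $O(\Delta)$.
3. Replace $\ell,\lambda$ by $\hat\ell,\hat\lambda$. The RMS displacement is $O(\delta+r\sqrt\varepsilon)$.

Finally, $r\sqrt W+r\sqrt\varepsilon\le r^2+W+\varepsilon$, and $\varepsilon=O(\delta)$. ∎

To show that the method is certified, it remains to prove $\Delta\le C(\delta+D)$ whenever the tests are passed.

### 5.4. The Certificate for a Closed Ring

Fix $a<b$ and put $\vartheta=\sum_{a<k\le b}\hat\varphi_k$, so that $\hat u_a\cdot\hat u_b=\cos\vartheta$. In any dimension, the angle between $u_a$ and $u_b$ is at most the total turning along either way around the ring. By (13) and $f\ge0$,
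$$\angle(u_a,u_b)\le\min(\vartheta,2\pi-\vartheta)+\tau,\qquad \tau=D+C\delta.$$
The minimum is at most $\pi$, and its cosine is $\cos\vartheta$. Since the cosine is $1$-Lipschitz and decreases on $[0,\pi]$,
$$T_{ab}:=u_a\cdot u_b-\hat u_a\cdot\hat u_b+\tau\ge0\qquad\text{for all }a,b.$$

The centroid polygon closes, so $\sum_a\ell_au_a=0$. Therefore
$$\sum_{a,b}\ell_a\ell_bT_{ab}=-\Big|\sum_a\ell_a\hat u_a\Big|^2+\tau\Big(\sum_a\ell_a\Big)^2\le Cn^2\tau.$$
All terms on the left are nonnegative, and $\ell_a\asymp1$. Hence
$$\Delta\le\tau+n^{-2}\sum_{a,b}T_{ab}\le C(\delta+D).$$

### 5.5. The Certificate for a Cut Ring

Without closure, the changes of plane and the excess $F$ must be bounded separately.

**Lemma 5.** *In any dimension, $H_k\ge0$ and, for $a<b$,*
$$\Big|u_a\cdot u_b-\cos\sum_{a<k\le b}\varphi_k\Big|\le n\sum_kH_k.$$
*In the plane, $H_k=0$ if the turns $\varphi_k,\varphi_{k+1}$ have the same sense, and $H_k=2$ otherwise.*

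*Proof.* Join $u_a,\dots,u_b$ by great-circle arcs to form a unit-speed path $U(s)$ with $U(0)=u_a$. Let it reach $u_k$ at time $\sigma_k$. The velocities there are
$$U'_-=\frac{\mu_ku_k-u_{k-1}}{\sin\varphi_k},\qquad U'_+=\frac{u_{k+1}-\mu_{k+1}u_k}{\sin\varphi_{k+1}}.$$
By (3), $H_k=1-U'_-\cdot U'_+$. This proves nonnegativity and the planar claim.

The jump $J_k=U'_+-U'_-$ satisfies
$$|J_k|^2=2H_k,\qquad J_k\cdot u_k=0,\qquad J_k\cdot U'_-=-|J_k|^2/2.$$
Since $U''=-U$ between jumps,
$$U(s)=U(0)\cos s+U'(0+)\sin s+\sum_{0<\sigma_k<s}J_k\sin(s-\sigma_k).$$
The same formula, run backwards from $\sigma_k$, shows that $U(0)$ is within $\sum_{a<j<k}|J_j|$ of $u_k\cos\sigma_k-U'_-\sin\sigma_k$. Hence
$$|U(0)\cdot J_k|\le\tfrac12|J_k|^2+|J_k|\sum_{a<j<k}|J_j|.$$
Summing over $k$ gives $|U(0)\cdot U(\sigma_b)-\cos\sigma_b|\le\frac12(\sum_k|J_k|)^2\le n\sum_kH_k$. ∎

By Lemma 5 and (13),
$$\Delta\le n\sum_aH_a+F+C\delta. \tag{14}$$

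**The first term.** On a ball of radius $c/n^2$ about $G_a$, the numerator in (3) is $O(n^{-2})$ and has bounded derivatives. The denominator is $\asymp n^{-2}$, with first and second derivatives $O(1)$ and $O(n^2)$. So $H_a$ satisfies the hypothesis of Lemma 3 with $L_1=Cn^2$ and $L_2=Cn^4$.

For $\kappa=2$, (10) gives $|\hat H_a-H_a|<1$. Test 3 is then passed exactly when all $H_a$ vanish.

For $\kappa\ge3$, Lemma 3 and the noise condition give
$$n\Big|\sum_a(\hat H_a-H_a)\Big|\le C(\varepsilon n^{7/2}+\varepsilon^2n^6)\le C\delta/r^2. \tag{15}$$
In both cases $n\sum_aH_a\le CD$.

**The second term.** Expanding the square in $S$ gives
$$S-n^3\sum_a(\mu_a-\cos w_a)^2=2n^3\sum_a(\mu_a-1)\zeta_a+2n^3\sum_a(1-\cos w_a)\zeta_a+n^3\sum_a(\zeta_a^2-\hat V_a).$$
The first sum on the right has deterministic coefficients $O(n)$, so it is $O(\delta)$ by Lemma 3. The second is $O(\delta)$ by (12).

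For the third, let $\zeta_a^0$ be the linear Taylor term of $\zeta_a$, and let $V_a^0$ be $\hat V_a$ with $G_a$ in place of $\hat G_a$. The variables $(\zeta_a^0)^2-V_a^0$ are centered and have $L^2$ norm $O(\varepsilon^2)$. Each involves at most four consecutive blocks. By Chebyshev's inequality their sum is $O(\varepsilon^2\sqrt n)$.

The functions $A_{a,ij}$ and their derivatives are $O(n^2/K^2)$. On the event (10), it follows that
$$\big|(\zeta_a^2-\hat V_a)-((\zeta_a^0)^2-V_a^0)\big|\le C\|Z_a\|^3+C\|Z_a\|\,\nu\frac{n^4}{K^4}\sum\tilde M_{ij}^2,$$
where the last sum is over the pairs in those blocks. The right side has expectation $O(\varepsilon^3)$. By Markov's inequality, the third sum is thus $O(n^3(\varepsilon^2\sqrt n+\varepsilon^3n))$. This is $O(\delta)$, because $\varepsilon n^2=O(1)$.

Lemma 1 now yields
$$F\le C(|S|+\delta),\qquad |S|\le C(F+\delta). \tag{16}$$
Together with (14), this gives $\Delta\le C(\delta+D)$. The method is certified in all three cases.

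### 5.6. Size of the Certificate on Regular Arrays

Let $X$ be regular, let $\theta(t)$ be the tangent angle of $\gamma$, and put $\eta=\sqrt{(\log N)/K}$. Orient the plane so that $\theta'>0$. Then $\theta'\asymp1$, and $\theta'$ has a bounded Lipschitz constant.

Let $\bar t_a$ be the mean parameter in block $a$. By (2), $\bar t_{a+1}-\bar t_a=1/n+O(\eta r)$, and the parameters in each block have variance $1/(12n^2)+O(\eta r^2)$. Taylor's formula gives
$$m_a=\gamma(\bar t_a)+\frac{\gamma''(\bar t_a)}{24n^2}+O(\eta r^2+r^3),$$
and hence
$$m_{a+1}-m_a=(\bar t_{a+1}-\bar t_a)\,\gamma'\Big(\frac{\bar t_a+\bar t_{a+1}}2\Big)+O(\eta r^2+r^3).$$
Consequently $\ell_a\ge0.9/\Lambda$, all turns have the same sense, and
$$\varphi_a=w_a^*+O(\eta r+r^2),\qquad w_a^*=\theta'(\bar t_a)/n. \tag{17}$$
In particular, all $H_a$ vanish. For a closed ring the turns sum to the total rotation of the tangent, which is $2\pi$. On the event (10), all tests are passed.

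For large $C_1$, the sequence $v_a^*=1/\sin w_a^*$ lies in $\mathcal V$. The minimality of $v$, together with (13), Lemma 1 and (17), gives
$$F\le\sum_af(\varphi_a,w_a^*)+C\delta\le C(\eta^2+r^2+\delta)=C(\beta+\delta).$$

Over two consecutive blocks, the microphones and both centroids lie within $O(r^2)$ of one tangent line. The centroids are $\asymp r$ apart. Hence $W=O(r^2)$, and Lemma 4 gives $|\hat W|\le C(r^2+\delta)$.

It remains to bound $D$.

- For a closed ring, (13) gives $D\le F+C\delta$.
- For a cut ring in the plane, (16) gives $D\le C(F+\delta)$.
- For a cut ring in space, (15) and (16) give $D\le C(F+\delta/r^2)$.

Substituting in (6) proves the upper bounds of Theorems 1–3. ∎

## 6. CONCLUSIONS

We determined how many noisy local distances are needed to calibrate a ring of microphones. At fixed relative noise, any estimator needs more than order $N^{8/5}$ of them for a closed convex ring. Anything asymptotically larger suffices, even for an error bound valid against all admissible shapes in any dimension. After a single cut, reflections in the plane and helices in space raise the requirement for such a bound to $N^{5/3}(\log N)^{1/6}$ and $N^{16/9}$ distances.

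The upper bounds assume a known ordering and a known Gaussian noise level. They concern the method of Section 3, and we do not claim that the algorithm of [1] attains them. They also contain the term $\beta$, so the optimal error for the largest ranges, including $K\asymp N$, is not determined here.
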